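# Predecessor-following platoons with saturated position feedback: quadratic, exponential and infinite sensitivity to disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study platoons of $N$ double-integrator vehicles with constant desired spacing. Each vehicle applies the same control $f(e)+g(\dot e)$, where $e$ is its spacing error to its predecessor. The functions $f,g$ are nonzero, odd, nondecreasing and locally Lipschitz, and $f$ is bounded. We determine how the worst-case position error, starting from the desired formation, scales with $N$ under disturbances of a fixed amplitude $W>0$. Let $\rho$ be the uniform distance from $g$ to the linear functions, and let $W^*=\min\{\sup g,\ \sup f-\rho\}$. If $W<W^*$ and $g$ is unbounded, the error is of order $N^2$. No controller with bounded gain and local relative measurements attains a smaller order. If $W<W^*$ and $g$ is bounded, the error is exponential in $N$. If $W>W^*$, it is infinite for every sufficiently long platoon. Only $W=W^*$ is left undecided. The controller simulated by Hao and Barooah, which saturates both feedback terms at the same level, has $W^*=0$. Arbitrarily small disturbances can therefore break up a sufficiently long platoon that uses it.

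## I. Introduction

In the predecessor-following architecture, each vehicle of a platoon regulates its distance to the vehicle ahead using on-board relative measurements. It needs no communication, and its stability margin does not depend on the number of vehicles $N$. Its weakness is sensitivity to disturbances. Seiler, Pant and Hedrick [2] showed that, with constant spacing and two integrators in the loop, identical linear controllers amplify disturbances exponentially in $N$. The same holds for a broad class of asymmetric bidirectional linear controllers [3].

Hao and Barooah [1] compared this architecture with the symmetric bidirectional one, for which they found amplification of order $N^3$. They also considered nonlinear controllers $f(e)+g(\dot e)$. In their simulations, saturating $f$ and $g$ greatly reduced the amplification under predecessor following. They left the nonlinear scaling laws open. It was thus unclear whether saturation removes the exponential growth or only hides it at the simulated sizes.

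In this paper we answer this question for odd, nondecreasing, locally Lipschitz $f$ and $g$ with $f$ bounded, at every fixed disturbance amplitude except one threshold value. There are three outcomes.

Suppose the velocity feedback is unbounded and close enough to linear, and the disturbance is below the threshold. Then position errors are of order $N^2$. This improves on the linear symmetric bidirectional architecture, and it is the best order possible for local relative feedback of bounded gain.

If the velocity feedback also saturates, the growth below the threshold is exponential, however small the disturbance is.

Above the threshold, a finite platoon has unbounded errors. One cause is rectification: a nonlinear $g$ can turn an oscillating relative velocity into a mean force that a saturated $f$ cannot balance. The difficulty is to show that small disturbances can produce the required large oscillation.

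Earlier work avoids exponential growth by changing the setting. It uses non-identical controllers [4], [5], leader information or communication [6], [7], or velocity-dependent spacing [8]. For identical nonlinear controllers with relative measurements, the closest result is due to Farnam and Sarlette [9]. In discrete time, they prove that spacing errors grow at least linearly in $N$. Our Theorem 3 is a continuous-time relative of their bound, and Theorem 2 attains the same order. We also borrow their linearly graded disturbance to start our exponential construction. The velocity estimate in Theorem 2 has the link-wise form studied in [8], and treating a saturated term as a bounded perturbation is familiar from [10]. The relay law in the appendix is the twisting controller of [11]. The use of successively faster oscillations in Section IV is taken from convex integration; see, for example, [12].

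Section II states the problem and the main result. Section III treats disturbances below the threshold and Section IV those above it. Section V concludes.

## II. Problem statement and main result

The reference vehicle $0$ moves at constant velocity. Let $x_i$ be the position tracking error of vehicle $i$, so that $x_0\equiv0$. Put
$$v_i=\dot x_i,\qquad e_i=x_{i-1}-x_i,\qquad y_i=\dot e_i .$$
As in [1], the vehicles are point masses without collision constraints, and the closed loop is
$$\ddot x_i=f(e_i)+g(y_i)+w_i,\qquad i=1,\dots,N. \tag{1}$$

**Assumption 1.** The functions $f,g:\mathbb R\to\mathbb R$ are odd, nondecreasing and locally Lipschitz, with $B:=\sup f\in(0,\infty)$ and $G:=\sup g\in(0,\infty]$.

For bounded measurable disturbances, solutions are unique. They exist for all time, because $f$ is bounded and $g$ pushes $v_i$ toward $v_{i-1}$.

We define the *peak error*
$$\Gamma_N(W)=\sup\ \max_{1\le i\le N}|x_i(t)| .$$
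The supremum is over $t\ge0$ and measurable disturbances with $|w_i|\le W$, with zero initial errors. We also define
$$\rho=\inf_{b\ge0}\ \sup_{y\in\mathbb R}|g(y)-by|\in[0,\infty],\qquad W^*=\min\{G,\ B-\rho\}.$$
The threshold $W^*$ need not be positive. If $g$ is bounded, then $\rho=G$. If $g$ is unbounded and $\rho<\infty$, the infimum is attained at $b=\lim_{y\to\infty} g(y)/y>0$.

**Theorem 1.** *Let Assumption 1 hold and fix $W>0$. The following hold for all sufficiently large $N$, with constants depending only on $f,g,W$.*

1. *If $W<W^*$ and $G=\infty$, then $cN^2\le\Gamma_N(W)\le CN^2$ for some $c,C>0$.*
2. *If $W<W^*$ and $G<\infty$, then $\alpha_1^N\le\Gamma_N(W)\le\alpha_2^N$ for some $\alpha_2\ge\alpha_1>1$.*
3. *If $W>W^*$, then $\Gamma_N(W)=\infty$. If $W>B-\rho$, one spacing error can be made to grow at least linearly in time.*

**Corollary 1.** *For $f(z)=B_1\tanh(\gamma_1z)$ and $g(z)=B_2\tanh(\gamma_2z)$ with positive parameters, $W^*=\min\{B_2,B_1-B_2\}$. For the values $B_1=B_2=5$ used in [1], every $W>0$ gives $\Gamma_N(W)=\infty$ once $N$ is large enough. With the same $f$ and $g(z)=bz$, $b>0$, the peak error is of order $N^2$ for every $0<W<B_1$.*

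**Remark 1.** In a directed tree rooted at the reference vehicle, each vehicle depends only on its ancestors. Theorem 1 therefore holds for such formations, with $N$ replaced by the number of generations.

**Remark 2.** The amplitude $W$ is fixed before $N\to\infty$. A gain taken over all amplitudes would include the exponential small-signal gain of a stable linearization, when one exists. It would also include disturbances larger than $B$, which defeat even one vehicle.

The lower bounds use the following *replacement principle*. Suppose
$$\sup|f-\tilde f|+\sup|g-\tilde g|\le W-\eta .$$
Then every motion for $(\tilde f,\tilde g)$ with disturbances bounded by $\eta$ is a motion for $(f,g)$ with disturbances bounded by $W$.

## III. Sensitivity to disturbances below the threshold

### A. Unbounded velocity feedback

**Theorem 2.** *Under Assumption 1, suppose that $|g(y)-by|\le\rho$ for all $y$, with $b>0$, and that $f(R)\ge\rho+W$ for some $R>0$. Let $|w_i|\le W$, $|v_i(0)|\le V_0$ and $|e_i(0)|\le R$ for all $i$. Put $V_i=V_0+2Bi/b$. Then for all $t\ge 0$,*
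$$|v_i|\le V_i,\qquad |e_i|\le R+\frac{2V_i}{b},\qquad |x_i|\le i\Big(R+\frac{2V_0}b\Big)+\frac{2B}{b^2}\,i(i+1).$$

*Proof.* Let $\varphi_i=f(e_i)+g(y_i)-by_i+w_i$. Then $|\varphi_i|\le B+\rho+W\le2B$, and
$$\dot v_i=b(v_{i-1}-v_i)+\varphi_i .$$
The velocity bound follows by induction on $i$.

Next let $z_i=v_i-be_i$. It satisfies $\dot z_i=\varphi_i$ and $|z_i(0)|\le V_i+bR$. If $z_i\ge V_i+bR$, then $e_i\le-R$, so $\varphi_i\le0$. The case $z_i\le -V_i-bR$ is symmetric. Hence $|z_i|\le V_i+bR$ for all time, which bounds $e_i=(v_i-z_i)/b$. Summing the spacing errors bounds $x_i$. ∎

The next theorem allows bidirectional, dynamic and non-identical controllers.

**Theorem 3.** *Let $\ddot x_i=u_i+w_i$ with zero initial errors. Suppose that, for constants $K,r$ independent of $N$,*
$$|u_i(t)|\le K\max_{|j-i|\le r}\ \sup_{s\le t}\big(|e_j(s)|+|y_j(s)|\big).$$
*For all large $N$, the disturbance $w_i\equiv W$ gives $x_N\ge cWN^2$ and $\max_i|e_i|\ge cWN$ at some time, where $c=c(K,r)>0$.*

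*Proof.* Put $\xi_i=x_i-Wt^2/2$ for $0\le i\le N$, and
$$m(t)=\sup_{s\le t}\ \max_i\ 2^i\big(|\xi_i(s)|+|\dot\xi_i(s)|\big).$$
Then $|e_j|+|y_j|\le3\cdot2^{-j}m$, and $\ddot\xi_i=u_i$ for $i\ge1$. With $\Lambda=1+3\cdot2^rK$ we get
$$m(t)\le W(t+t^2/2)+\Lambda\int_0^tm(s)\,ds .$$
By Gronwall's inequality, $|\xi_N(t)|\le2^{-N}W(t+t^2/2)e^{\Lambda t}$. At $t=N\ln2/(2\Lambda)$ this is at most $Wt^2/4$ for large $N$. Thus $x_N(t)\ge Wt^2/4$. The spacing bound follows from $x_N=-\sum_ie_i$. ∎

*Proof of Theorem 1, part 1.* Since $\rho+W<B$, Theorem 2 gives the upper bound. The functions $f,g$ vanish at zero, are locally Lipschitz and grow at most linearly. So Theorem 3 applies and gives the lower bound. ∎

**Remark 3.** The sinusoidal inputs identified in [1] give peak errors exponential in $N$ for linear predecessor following, and of order at least $WN^3$ for linear symmetric bidirectional control. Part 1 improves on both. If $f'(0),g'(0)>0$, the linearization still has a stability margin independent of $N$. We do not claim a control effort bounded uniformly in $N$ in this regime.

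### B. Bounded velocity feedback

Here $\rho=G$, so the hypothesis is $W<G$ and $W<B-G$.

*Proof of Theorem 1, part 2, upper bound.* Choose $\eta>0$ with
$$\nu:=G-W-2\eta>0,\qquad \mu:=B-G-W-\eta>0 .$$
Choose $R$ with $f(R)\ge B-\eta$ and $g(R)\ge G-\eta$. Suppose $|x_{i-1}|\le K^2$ and $|v_{i-1}|\le K$, where $K\ge R+1$. It suffices to prove $|x_i|\le(CK)^2$ and $|v_i|\le CK$, with $C\ge1$ independent of $i$ and $K$.

Put $\xi(s)=x_i(2Ks)/(4K^2)$. Then $\xi''=-\varphi-\gamma+w$, where $|\varphi|\le B$, $|\gamma|\le G$, and
$$\varphi\operatorname{sgn}\xi\ge B-\eta\ \text{ if }|\xi|\ge1,\qquad \gamma\operatorname{sgn}\xi'\ge G-\eta\ \text{ if }|\xi'|\ge1 .$$
In particular, $\xi''\operatorname{sgn}\xi\le-\mu$ when $|\xi|\ge1$.

Consider an interval with $\xi'>0$ that begins at a zero of $\xi'$, where $\xi=\xi_0$. Necessarily $\xi_0\le1$. Let $H=\xi'^2/2+B|\xi|$. The derivative $dH/d\xi$ is bounded, and it is at most $-\nu$ wherever $|\xi|\ge1$ and $\xi'\ge1$. The remaining values of $\xi$ have total length at most $2+1/\mu$. Indeed, on each side of $[-1,1]$ the quantity $\xi'^2/2$ is monotone in $\xi$, with slope at least $\mu$ in magnitude. Therefore
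$$H\le B|\xi_0|+C_1-\nu|\xi-\xi_0| \tag{2}$$
for a constant $C_1$. The same estimate holds on intervals with $\xi'<0$.

Let $\Sigma$ be the maximum of $|\xi|$ over the zeros of $\xi'$ in some interval $[0,\bar s]$. Suppose $\Sigma>1$ and, by symmetry, that $\xi=\Sigma$ at the maximizing zero. That zero ends an interval with $\xi'>0$, so (2) gives $B\Sigma\le B\Sigma+C_1-\nu(\Sigma-1)$. Thus $\Sigma\le1+C_1/\nu$. Now (2) bounds $H$ for all time, as required. ∎

The lower bound uses a growing motion that is periodic in the vehicle index. It is constructed in the appendix.

**Proposition 1.** *Under Assumption 1, suppose $0<\delta\le G<B$, and $f(z)=B$, $g(z)=G$ for $z\ge R$. There are an integer $m$, constants $E_0,Y_0,c_1,t_1>0$, and functions $e_j,a_j$ on $[0,\infty)$, $j\in\mathbb Z/m\mathbb Z$, with*
$$\ddot e_j=a_{j-1}-a_j,\qquad |a_j-f(e_j)-g(\dot e_j)|\le2\delta,\qquad (e_j,\dot e_j)(0)=(E_0,-Y_0).$$
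*At each $t\ge t_1$, at least one of any two consecutive indices satisfies*
$$|e_j(t)|\ge c_1t^2,\qquad|\dot e_j(t)|\ge c_1t . \tag{3}$$

*Proof of Theorem 1, part 2, lower bound.* Clip $f$ and $g$ slightly below their suprema. By the replacement principle, we may assume the hypotheses of Proposition 1 and use disturbances bounded by $3\delta$. Put $\bar A=B+G+2\delta$. Choose $d\in(0,1]$ such that changing $e$ and $y$ by at most $2\bar Ad$ changes $f(e)+g(y)$ by at most $\delta$.

*Step 1: a nominal motion.* Let $\vartheta=\frac1{10}\exp(-Y_0/(\delta d))$ and $t_0=(1-\vartheta)Nd$. For large $N$ there is a function $e$ on $[0,t_0]$ with
$$(e,\dot e)(0)=(0,0),\qquad(e,\dot e)(t_0)=(E_0,-Y_0),\qquad|\ddot e(t)|\le\frac{\delta}{N-t/d}.$$
To see this, take $\ddot e=-\delta/(N-t/d)$ on $[0.9Nd,t_0]$. This changes $\dot e$ from $0$ to $-Y_0$ and decreases $e$ by at most $0.1\,\delta d^2N$. On $[0,0.9Nd]$, a rest-to-rest motion with $|\ddot e|\le\delta/N$ reaches any value in $[0,\,0.2\,\delta d^2N]$, which is enough.

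On $[0,t_0]$ define $\bar x_N$ by $\ddot{\bar x}_N=f(e)+g(\dot e)$ with zero initial data, and put
$$\bar x_i=\bar x_N+(N-i)e,\qquad 0\le i\le N .$$
For $t\ge t_0$ put $\ddot{\bar x}_i(t)=a_{i\bmod m}(t-t_0)$. Up to $t_0$, all nominal spacing errors equal $e$ and the nominal disturbance is $(N-i)\ddot e$. After $t_0$, the nominal spacing errors are those of Proposition 1.

Vehicle $i$ will follow $\bar x_i$ exactly until a time $T_i$ and use $w_i=0$ afterwards, where $0=T_0\le T_1\le\cdots$. Its disturbance before $T_i$ can differ from the nominal one only on $[T_{i-1},T_i]$.

*Step 2: the first vehicles.* Let $n_0=\lceil(t_0+t_1)/d\rceil=(1-\vartheta)N+O(1)$, and put $T_i=id$ for $i\le n_0$. Up to time $id$, the nominal disturbances of vehicles $i-1$ and $i$ are at most $2\delta$. So the nominal and actual accelerations of vehicle $i-1$ are both bounded by $\bar A$ on $[T_{i-1},T_i]$. There $e_i$ and $y_i$ differ from their nominal values by at most $2\bar Ad$. Hence $|w_i|\le3\delta$.

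*Step 3: the remaining vehicles.* Suppose $T_i$ is defined for some $i\ge n_0$, with $r:=T_i-t_0\ge t_1$. One index $i'\in\{i+1,i+2\}$ satisfies (3) at time $r$ of Proposition 1.

While vehicle $i'$ follows $\bar x_{i'}$ after $T_i$, we have $|\dot y_{i'}|\le2\bar A$. Also $|y_{i'}(T_i)|\le Y_0+2\bar Ar$. We may take $t_1$ as large as we wish. So there is a constant $\nu>0$ such that, on $[T_i,T_i+\nu r]$, both $e_{i'}$ and $y_{i'}$ keep their signs and exceed $R$ in magnitude. This holds for the actual and the nominal motion. Both feedback terms are therefore saturated, and vehicle $i'$ needs only its nominal disturbance.

Set $T_{i+2}=T_i+\nu r$. Set $T_{i+1}=T_{i+2}$ if $i'=i+1$, and $T_{i+1}=T_i$ otherwise. Thus $T_i-t_0$ is multiplied by $1+\nu$ every two vehicles.

Stop at the last such index $i\le N-2$, and give all later vehicles the time $T_i$. At that time, (3) gives a spacing error of at least $c_1t_1^2(1+\nu)^{\vartheta N-O(1)}$. One of the two adjacent position errors is at least half as large. ∎

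## IV. Loss of boundedness above the threshold

This section proves part 3 of Theorem 1. Appending vehicles does not affect those in front, so it suffices to find one platoon with an unbounded error.

### A. Reductions

Suppose first that $W>G$. Put $\delta=\min\{W-G,B/2\}$ and $\Phi(x)=\int_0^xf$. Choose $w_1$ so that $\ddot x_1=-f(x_1)\pm\delta$, starting with the plus sign and reversing it whenever $v_1$ returns to zero. Each swing ends in finite time because $\delta<B$. The successive amplitudes $0=q_0<q_1<\cdots$ satisfy
$$\Phi(q_{k+1})-\Phi(q_k)=\delta(q_{k+1}+q_k),$$
so they tend to infinity.

Suppose next that $W>B$. With $w_1\equiv W$ we have $\dot v_1\ge W-B-g(v_1)$. Hence $\liminf v_1>0$, and $|e_1|$ grows at least linearly.

It remains to treat $W>B-\rho$ with $\rho>0$. By the replacement principle, we may add a small multiple of $\tanh$ to $f$ and $g$, making both strictly increasing. Choose $F$ with
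$$\max\{0,B-W\}<F<\min\{B,\rho\},$$
and clip $f$ at $\pm F$. Now $f$ maps some interval $[-R,R]$ homeomorphically onto $[-F,F]$ and is constant on each side of it. We may use disturbances bounded by any sufficiently small $\eta>0$.

Define
$$b_+=\inf_{y>0}\frac{F+g(y)}y\ge0,\qquad b_-=\sup_{y<0}\frac{F+g(y)}y .$$
If $b_-\le b_+$, then $F+g(y)\ge b_+y$ for all $y$. Oddness then gives $|g(y)-b_+y|\le F<\rho$, a contradiction. So we may choose $b\in(b_+,b_-)$. The function $F+g(y)-by$ is positive at zero and takes negative values on both sides. It therefore has zeros $y_-<0<y_+$.

Let $h$ be the inverse of $y\mapsto F+g(y)$, and put $a_\pm=by_\pm$. Then
$$a_-<0<F<a_+,\qquad h(F)=0,\qquad h(a_\pm)=a_\pm/b . \tag{4}$$
A follower with a large spacing error settles at relative velocity $h(a)$ behind a predecessor with constant acceleration $a$. By (4), a slow zero-mean acceleration with values $a_\pm$ leaves it with zero mean relative velocity. Any further braking makes it fall behind. We will generate an acceleration with essentially this effect.

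Take $\eta<F$ so small that $h$ is defined on $[a_-,a_++\eta]$, and put
$$\gamma=\min_{a\in[a_-,a_+]}\big(h(a+\eta/2)-h(a)\big)>0 .$$
Fix $c\in(0,\gamma/2)$ such that $|g(y')-g(y)|\le\eta/8$ whenever $y\in[y_-,y_+]$ and $|y'-y|\le2c$. Finally, fix $0<\kappa<\min\{F,|a_-|,bc\}$ and put $C=c+\max|y_\pm|$.

### B. Attainable acceleration profiles

A *maneuver of duration $M$* is a motion on $[0,M]$ of some number $n$ of vehicles, with $|w_i|\le\eta$, in which all $x_i$ vanish near both endpoints. A *profile* is a continuous function $a:[0,1]\to[a_-,a_+]$ with compact support in $(0,1)$. For any continuous $a$, put
$$d(a)=\limsup_{M\to\infty}\ \inf\ \|\ddot x_n-a(\cdot/M)\|_\infty ,$$
where the infimum is over all maneuvers of duration $M$. A profile is *attainable* if $d(a)<\eta/4$. The zero profile is attainable.

A profile is *followable on* $[\tau_0,\tau_1]\subset(0,1)$ if $a(\tau_0)=a(\tau_1)=F$, if $|a|\le F$ outside this interval, and if the functions
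$$E_1(\tau)=\int_{\tau_0}^\tau\big(c+h(a)\big),\qquad E_2(\tau)=\int_\tau^{\tau_1}\big(c-h(a)\big)$$
are positive on $(\tau_0,\tau_1)$.

**Proposition 2.** *Let $a$ be attainable and let $\psi_k(\tau)=\omega(\tau)\chi(k\tau)$. Here $\chi$ is continuous and periodic, with zero mean and $|\chi|\le1$. The function $\omega$ is continuous, with compact support in $(0,1)$ and $|\omega|\le\eta/4$. Suppose that either*

(i) *$|a|\le F$, or*

(ii) *$a$ is followable on $[\tau_0,\tau_1]$ and $\operatorname{supp}\omega\subset(\tau_0,\tau_1)$.*

*Then $d(a+\psi_k)<\eta/4$ for all large $k$.*

*Proof.* The first and second primitives of $\psi_k$ tend uniformly to zero. Multiply the second by a fixed smooth cutoff equal to one on $\operatorname{supp}\omega$. This gives functions $\Psi_k$ such that $\Psi_k$, $\Psi_k'$ and $\Psi_k''-\psi_k$ tend uniformly to zero. We take the cutoff compactly supported in $(0,1)$ in case (i), and in $(\tau_0,\tau_1)$ in case (ii).

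Take a maneuver of duration $M$ that approximates $a$ within $d(a)+o(1)$. Append $L$ vehicles with a common spacing error $e(t)$:
$$x_{n+j}=x_n-je,\qquad 1\le j\le L .$$
They all apply the control $f(e)+g(\dot e)$. Their accelerations lie between $\ddot x_n$ and $\ddot x_n-L\ddot e$. Below, $o(1)$ refers to the limit $M\to\infty$ followed by $k\to\infty$.

In case (i), choose $q\in C_c^\infty(0,1)$ with $|f(q)-a|\le\eta/4$. For a fixed $\ell>0$, put
$$e(t)=(q-\Psi_k/\ell)(t/M),\qquad L=\lfloor\ell M^2\rfloor .$$

In case (ii), let $(\varphi,y_0)=(F,h(a))$ on $[\tau_0,\tau_1]$ and $(\varphi,y_0)=(a,0)$ elsewhere. Both functions are continuous, and $a=\varphi+g(y_0)$. Extend $\min\{E_1,E_2\}$ by zero. The result is Lipschitz, with derivative within $c$ of $y_0$. Mollify it and $f^{-1}(\varphi)$ to obtain $E,q\in C_c^\infty(0,1)$ with these properties:

- $E\ge0$, $E>0$ on $(\tau_0,\tau_1)$, and $|E'-y_0|\le2c$;
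- $|f(q)-\varphi|\le\eta/8$ everywhere;
- $|f(q+z)-\varphi|\le\eta/8$ for all $z\ge0$ wherever $E>0$.

The last property holds because $f(q)$ and $\varphi$ are both close to $F=\max f$ there. For large $k$, the function $E_k=E-\Psi_k/\ell$ is nonnegative and vanishes wherever $E$ does. Put
$$e(t)=ME_k(t/M)+q(t/M),\qquad L=\lfloor\ell M\rfloor .$$

Write $Q=q$ in case (i) and $Q=E$ in case (ii). In both cases, uniformly in $\tau=t/M$,
$$|f(e)+g(\dot e)-a|\le\eta/4+o(1),\qquad -L\ddot e=\psi_k-\ell Q''+o(1).$$
Fix $\ell$ so that $d(a)+\ell\|Q''\|_\infty<\eta/4$. Each new vehicle then needs a disturbance of at most $3\eta/4+o(1)$, so we obtain a maneuver. Its last acceleration is within $d(a)+\ell\|Q''\|_\infty+o(1)$ of $a+\psi_k$. ∎

### C. Construction of the unbounded motion

*Step 1: plateaus.* Let $a$ be attainable with $-\kappa<a\le F$, and let $I\subset(0,1)$ be an open interval. We claim that $a$ can be modified inside $I$, keeping these properties, so that it equals $F$ on a subinterval.

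Let $0\le\zeta\le1$ be a cutoff supported in $I$ and equal to one on a subinterval. Apply Proposition 2(i) with $\omega=\zeta\min\{\eta/4,F-a\}$. Choose $\chi$ equal to one on a short interval, with negative part so small that $a+\psi_k>-\kappa$. On some subinterval the new profile equals $\min\{a+\eta/4,F\}$. Finitely many repetitions on nested subintervals prove the claim.

Fix $\beta\in(0,1/10)$ with $5C\beta<\gamma/2$. Starting from zero, create a plateau $a=F$ on some $[\tau_0,\tau_0+\Lambda]\subset(0,\beta)$. Choose $\Delta\in(0,\beta)$ with $4C\Delta<c\Lambda$. Create finitely many more plateaus to the right, so that every interval of length $\Delta$ in $[\tau_0+\Lambda,1]$ contains a point where $a=F$.

*Step 2: raising the mean of $h(a)$.* Fix $0<\lambda<c\Delta/(3C)$. Starting at $\tau_0+\Lambda$, lay out consecutive cells of length $\lambda$ for as long as their right endpoints do not exceed $1-3\Delta$. The function $E_1(\tau)=\int_{\tau_0}^\tau(c+h(a))$ has slope at most $C$ in magnitude, and $E_1(\tau_0+\Lambda)=c\Lambda$.

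Process the cells from left to right. Leave a cell unchanged if $E_1\ge c\Lambda$ at its left endpoint. Otherwise, modify $a$ inside the cell so that the increment of $E_1$ across it is nonnegative. This rule keeps $E_1\ge c\Lambda-C\lambda$ at all endpoints reached. We must show that the modification is possible.

Let $I$ be a cell to be modified, with right endpoint $\tau_c$. Let $\mathcal S$ be the set of attainable profiles that agree with the current one outside $I$ and satisfy $\int_Ia>-\kappa\lambda$. It contains the current profile. Choose $\tau_1\in[\tau_c+\Delta,\tau_c+2\Delta]$ with $a(\tau_1)=F$.

Every member of $\mathcal S$ is followable on $[\tau_0,\tau_1]$. Indeed,
$$E_1\ge c\Lambda-2C\lambda\ \text{ on }[\tau_0+\Lambda,\tau_c],\qquad E_1(\tau_c)\le c\Lambda+C\lambda .$$
So $E_1\ge c\Lambda-2C\lambda-2C\Delta>0$ on $[\tau_0+\Lambda,\tau_1]$. To the right of $\tau_c$ we still have $a\le F$, so $E_2(\tau)\ge c(\tau_1-\tau)$ there. For $\tau\in[\tau_0+\Lambda,\tau_c]$,
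$$E_2(\tau)\ge E_2(\tau_c)-\big(E_1(\tau_c)-E_1(\tau)\big)\ge c\Delta-3C\lambda>0 .$$
On the first plateau $h(a)=0$, so both functions are positive there as well.

Put $D(a)=\min\{\eta/4,\ a-a_-,\ a_+-a\}$. Let $a\in\mathcal S$, and let $\omega$ be continuous and supported inside $I$, with $0\le\omega\le D(a)$. By Proposition 2(ii), $a+\omega\sin(k\,\cdot)\in\mathcal S$ for large $k$. Its squared $L^2(I)$ norm tends to $\int_Ia^2+\frac12\int_I\omega^2$. Hence
$$\int_Ia^2+\frac12\int_ID(a)^2\le\sup_{\tilde a\in\mathcal S}\int_I\tilde a^2<\infty .$$
Along a maximizing sequence, $D(a)\to0$ in $L^2(I)$. So the distance from $a$ to $\{a_-,a_+\}$ tends to zero in measure. By (4), $\int_I(h(a)-a/b)\to0$. For a late member of the sequence,
$$\int_I\big(c+h(a)\big)\ge(c-\kappa/b)\lambda-o(1)>0 .$$
This is the required modification.

The last cell ends beyond $1-4\Delta$, and $E_1>0$ there. The final attainable profile therefore satisfies $\int_0^1h(a)\ge-c-5C\beta>-\gamma$. Consequently
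$$\int_0^1h(a+\eta/2)>0 . \tag{5}$$

*Step 3: the last vehicle.* By (5), there is a smooth $1$-periodic function $y^*$ with positive mean and $y^*\le h(a+\eta/2)$. Note that $y^*(0)\le h(\eta/2)<0$.

Choose $M>4\|{y^*}'\|_\infty/\eta$ so large that some maneuver satisfies $|\ddot x_n-a(t/M)|<\eta/4$. Repeat this maneuver periodically, and append one vehicle with $w_{n+1}\equiv-\eta$. Whenever $y_{n+1}(t)\le y^*(t/M)$,
$$\dot y_{n+1}\ge a-\frac\eta4-F-g(y^*)+\eta\ge\frac\eta4>\frac{d}{dt}\,y^*(t/M).$$
Hence $y_{n+1}(t)\ge y^*(t/M)$ for all $t$, and $e_{n+1}$ grows at least linearly. This completes the proof of Theorem 1. ∎

**Remark 4.** The platoon built here may be extremely long, and the base $\alpha_1$ in part 2 may be very close to one. These worst-case results are consistent with the improvement seen in [1] for moderate $N$ under sinusoidal or random disturbances.

## V. Conclusion

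We classified the worst-case sensitivity of predecessor-following platoons under odd, monotone, locally Lipschitz feedback with a saturated position term. Below the threshold $W^*$, unbounded velocity feedback gives the optimal order $N^2$, while bounded velocity feedback gives exponential growth. Above the threshold, sufficiently long platoons have unbounded errors. Within this class, the scalable design is to saturate the position term and keep the velocity term close to linear.

The case $W=W^*$, the smallest platoon that can break up, and a corresponding classification for unbounded $f$ remain open.

## Appendix

*Proof of Proposition 1.* We view the indices as a ring of $m$ vehicles with accelerations $a_j$, and write $y_j=\dot e_j$. The sum of the $e_j$ is not required to vanish. Put $A_\pm=B\pm G$. We first construct a motion of the relay system
$$a_j=B\operatorname{sgn}e_j+G\operatorname{sgn}y_j+w_j,\qquad|w_j|\le\delta . \tag{6}$$

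*Step 1: half-cycles.* A half-cycle of sign $\sigma=\pm1$ is given by times $t<s<s+\tau<t'$. The acceleration is $\sigma A_+$ on $[t,s]$, $\sigma(A_-+\delta)$ on $[s,s+\tau]$, and $\sigma A_-$ on $[s+\tau,t']$. Each vehicle alternates signs. Hats denote the corresponding half-cycle of its predecessor. We require
$$\hat t<t<\hat s<\hat s+\hat\tau<s<s+\tau<\hat t'<t' . \tag{7}$$

Put $\theta=t-\hat t$, $\theta'=t'-\hat t'$ and $k=\sigma y(\hat t)>0$. On the seven intervals in (7), the slopes of $\sigma y$ are
$$2B,\quad0,\quad-2G+\delta,\quad-2G,\quad-\delta,\quad0,\quad-2B .$$
Thus $Y:=\sigma y(t)=k+2B\theta$. The condition $y(s)=0$ reads
$$2G(s-\hat s)=Y+\delta\hat\tau . \tag{8}$$
Given $e(t)=0$, the condition $e(t')=0$ reads
$$Q:=Y(\hat s-t)+G(s-\hat s)^2-\tfrac12\delta\hat\tau^2=\delta\tau\big(t'-s-\tfrac12\tau\big)+B\theta'^2 , \tag{9}$$
where $Q=|e(s)|$.

If (7)–(9) hold, then $\sigma e$ is positive and concave on $(t,t')$, and $y$ changes sign only at $s$. So (6) holds. The value of $k$ in the vehicle's next half-cycle is $\delta\tau$.

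*Step 2: a growing pulse.* Let $\varepsilon>0$ be small and put $\lambda=1+\varepsilon^6$. Choose $m$ with $\varepsilon^{-4}\le\lambda^m\le2\varepsilon^{-4}$. In passage $n\ge0$, vehicle $n\bmod m$ performs a negative half-cycle $(t_n^-,s_n^-,\tau_n^-)$ ending at $t_n^+$. It then performs a positive one $(t_n^+,s_n^+,\tau_n^+)$ ending at $t_{n+m}^-$. We prescribe
$$t_n^-=\lambda^n,\qquad\tau_n^-=\varepsilon^{12}\lambda^n .$$
In this step, the constants in $\asymp$ and $O(\cdot)$ depend only on $B,G,\delta$.

From time $0$ until its first passage, each vehicle has acceleration $A_-$. For $1\le j<m$, set $y_j(0)=-\varepsilon^{12}$ and choose $e_j(0)>0$ so that $e_j(t_j^-)=0$. Set $e_0(0)=1$ and $y_0(0)=-1$.

Passage $0$ is special, because the predecessor keeps acceleration $A_-$ until time $\lambda^{m-1}$. Starting at time $1$, $y_0$ rises at rate $2B$ and vanishes at $s_0^-$. It then rises at rate $2A_-+\delta$ for time $\tau_0^-$, and at rate $2A_-$ until $e_0$ vanishes at $t_0^+$. It then falls at rate $2G$ and vanishes at $s_0^+$. Thus
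$$s_0^--t_0^-\asymp t_0^+-s_0^-\asymp s_0^+-t_0^+\asymp Q_0^+\asymp1 ,$$
where $Q_0^+=e_0(s_0^+)$. The rest of this half-cycle is as in Step 1, and we choose $\tau_0^+$ by the rule given below for $\tau_n^+$.

For $n\ge1$, assume inductively that the earlier passages satisfy the estimates below, and in particular that
$$t_i^+\le\varepsilon^{-4}\lambda^i,\qquad\tau_i^+\le\varepsilon^{7/2}\lambda^i\qquad(i<n). \tag{10}$$
Then $\theta_n^-=\varepsilon^6\lambda^{n-1}$ and $k_n^-=O(\varepsilon^7\lambda^n)$. Equation (8) gives
$$s_n^--s_{n-1}^-=(B/G)\,\theta_n^-\,(1+O(\varepsilon)).$$
Since $B>G$, summation gives $s_n^--t_n^-\asymp\lambda^n$. Hence $Q_n^-\asymp\varepsilon^6\lambda^{2n}$.

At $\theta'=0$, the right side of (9) is $O(\varepsilon^8\lambda^{2n})$ by (10). So (9) determines $t_n^+$, with
$$\theta_n^+=t_n^+-t_{n-1}^+\asymp\varepsilon^3\lambda^n .$$
Now (8) and (10) give $s_n^+-s_{n-1}^+=(B/G)\,\theta_n^+(1+O(\varepsilon^{1/2}))$. Put $H_n=1+\varepsilon^{-3}(\lambda^n-1)$, so that $\lambda^n\le H_n\le\varepsilon^{-3}\lambda^n$. Summing again,
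$$t_n^+-s_n^-\asymp s_n^+-t_n^+\asymp H_n,\qquad Q_n^+\asymp\varepsilon^3\lambda^nH_n .$$

The positive half-cycle must end at $t'=\lambda^{n+m}$. For this choice, $t'-s_n^+\asymp\varepsilon^{-4}\lambda^n$ and $B\theta'^2\asymp\varepsilon^4\lambda^{2n}=O(\varepsilon Q_n^+)$. Therefore (9) has a solution
$$\tau_n^+\asymp\varepsilon^4Q_n^+/\lambda^n .$$
This also applies to $n=0$. The solution lies between constant multiples of $\varepsilon^7\lambda^n$ and $\varepsilon^4\lambda^n$. Also $t_n^+=O(\varepsilon^{-3}\lambda^n)$. So (10) persists when $\varepsilon$ is small. Earlier passages enter the increment estimates only through (10) and the sums just taken, so the constants do not depend on $n$.

These estimates also give every inequality in (7), with a margin of at least $c(\varepsilon)\lambda^n$. We now fix $\varepsilon$.

Let $Z_j^e$ and $Z_j^y$ be the zero sets of $e_j$ and $y_j$. Call their elements the *events* of vehicle $j$. All times in passage $n$ lie in $[\lambda^n,\lambda^{n+m}]$. So there is $c_0>0$ such that any two events $z\le z'$ of the same or adjacent vehicles satisfy $z'-z\ge c_0z'$. The slopes in Step 1 and the concavity of $\sigma e$ give, after decreasing $c_0$, for $t\ge1/2$,
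$$|y_j(t)|\ge c_0\min\{t,\operatorname{dist}(t,Z_j^y)\},\qquad|e_j(t)|\ge c_0t\min\{t,\operatorname{dist}(t,Z_j^e)\}. \tag{11}$$

*Step 3: a uniform initial state.* At time $0$ all $e_j>0$ and all $y_j<0$. Extend the motion backward in time, keeping $\sum_jy_j$ constant and every $y_j$ negative. First interpolate the $y_j$ slowly to their mean. Then use a slow, small, zero-sum variation of the $y_j$, vanishing at both ends, to equalize the $e_j$.

The $e_j$ stay positive. Setting $a_0=A_-$ and $a_j=a_{j-1}-\dot y_j$ keeps all accelerations within $\delta$ of $A_-$ if these changes are slow enough. So (6) holds from some time $-T$, at which all pairs $(e_j,y_j)$ are equal.

*Step 4: from the relay to $f$ and $g$.* Replace $e_j(t)$ by $S^2e_j(t/S)$ and $a_j(t)$ by $a_j(t/S)$, with $S$ large. This preserves (6), the separation of events, and (11) for $t\ge S/2$.

Around each event $z$, take the window $[(1-\nu)z,(1+2\nu)z]$. Fix $\nu>0$ much smaller than the relative margins in (7) and in passage $0$. Then the windows of the same or adjacent vehicles are disjoint. Outside its windows, each vehicle has $|e|,|y|\ge R$ for large $S$, so the true law agrees with (6). Inside a window we modify only the trajectory of the vehicle concerned.

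At a zero of $e$, use $w=0$ until time $(1+\nu)z$. Since $|y|\ge cz$, the band $|e|<R$ is crossed in time $O(1/z)$.

At a zero of $y$, let $\sigma=\operatorname{sgn}e$. Use $w=\sigma\delta$ from the time when $\sigma y=R$, which is $z-O(1)$, until $(1+\nu)z$. The predecessor's acceleration $\hat a$ satisfies $\sigma\hat a\le A_-$ there. So
$$\sigma\dot y\le A_--B+G-\delta=-\delta .$$
Within time $2R/\delta$ we reach $\sigma y\le-R$. From then on the acceleration is $\sigma(A_-+\delta)$, as in the relay motion.

In both cases, the true and relay accelerations differ by a bounded amount for a bounded time. At time $(1+\nu)z$, the velocity discrepancy is $O(1)$ and the position discrepancy is $O(z)$. Cancel both on the rest of the window by adding an affine acceleration of size $O(1/z)$. By (11), the vehicle stays saturated during this correction, and its follower stays saturated throughout the window. For large $S$, all disturbances are at most $2\delta$.

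At any large time $t$, one of any two consecutive vehicles is at distance at least $c_0t/3$ from its own events. By (11) and the discrepancy bounds, that vehicle satisfies (3) for a suitable $c_1$. Shifting the initial time $-ST$ to zero changes only the constants. ∎
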